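# Sharp Error Propagation for Approximate Characteristic Value Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate Characteristic Value Iteration (ACVI) computes the distribution of returns through its characteristic function. Let $H=(1-\gamma)^{-1}$ be the horizon. Farahmand [2019] showed that errors of size $\varepsilon$ per iteration cause an error of $O(H^{3/2}\varepsilon)$ in the 2-smooth Wasserstein distance. We replace $H^{3/2}$ by
$$\min\big\{H^{3/2},\ H^{5/4}\sigma^{-1/2},\ HN^{1/4}\sigma^{-1}\big\},$$
where $N\le\infty$ is the number of states and $\sigma^2\ge0$ is a lower bound on the conditional variance of the reward. A matching lower bound shows that this factor is optimal in all three parameters, up to absolute constants. We also prove that for every fixed finite MDP with bounded rewards, noisy or not, the error is $O(H\varepsilon)$ as $\gamma\to1$.

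## 1 Introduction

Distributional reinforcement learning estimates the whole law of the return [Bellemare et al., 2017]. Farahmand [2019] proposed to represent this law by its characteristic function (CF) and to compute it by value iteration in the frequency domain. In practice each iteration is inexact, so one needs to know how much the errors are amplified.

His analysis has two steps. Errors of size $\varepsilon$ in the Fourier-based metric $d_{\infty,1}$ accumulate to at most $H\varepsilon$ in that metric (his Theorem 2). Passing to the 2-smooth Wasserstein distance costs a further $\sqrt H$ (his Theorem 3). For rewards in $[-1,1]$, and with $C$ an absolute constant, the result is
$$\mathcal W_{\mathcal C_2}(\bar V_{K+1},\bar V^\pi)\le C\sqrt H\sum_{i=0}^K\gamma^i\|\tilde\varepsilon_{K+1-i}\|_{\infty,1}+CH^{3/2}\gamma^K.\tag{1}$$

Several later works are related. Wang et al. [2026] study the Bellman operator spectrally under the Cramér metric. Cai et al. [2026] prove contraction and finite-sample bounds in weighted $L_2$ distances between CFs, with a contraction factor that does not involve the reward distribution. Slipantschuk et al. [2026] show that on the circle the 1-Wasserstein distance is bounded by a multiple of the Fourier-based metric to the power $2/3$, and that this power is optimal. Zhang et al. [2023] and Gerstenberg et al. [2024] obtain convergence in stronger distances, such as Kolmogorov–Smirnov, under regularity conditions. Rowland et al. [2024] and Peng et al. [2024] find near-optimal horizon dependence when the errors come from tabular sampling. For arbitrary errors, (1) is the best bound we know of.

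This paper shows that (1) overestimates the effect of old errors. Each Bellman update multiplies an existing error by the CF of a reward. If the reward is random, this damps the error except near a few *resonant* frequencies, such as those of a lattice distribution. Discounting moves the frequency at every step. A resonance can therefore last only if the reward distribution changes in step with it, which requires the Markov chain to keep time. A chain with $N$ states can keep time only to relative precision about $N^{-1/2}$.

We turn these observations into an error propagation theorem (Section 3). It lowers the amplification in (1) to
$$\mathsf A(H,N,\sigma)\triangleq\min\big\{H^{3/2},\ H^{5/4}\sigma^{-1/2},\ HN^{1/4}\sigma^{-1}\big\},\tag{2}$$
and its last term to $H\gamma^{K+1}$ (Theorem 7 in Section 4). No density or mixing condition is needed. For every fixed finite MDP, the exponent $3/2$ drops to $1$ with no noise assumption at all (Theorem 9). Finally, we construct MDPs and runs of ACVI that attain (2) (Theorem 10 in Section 5). In particular, the exponent $3/2$ cannot be lowered uniformly over all MDPs.

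## 2 Characteristic value iteration and its errors

Fix an MDP with a standard Borel state space $\mathcal X$, a stationary policy $\pi$, and a discount factor $0<\gamma<1$. Let $X_t$ and $R_t$ be the states and rewards, and write $\mathbb P_x,\mathbb E_x$ when $X_0=x$. The law of $(R_t,X_{t+1})$ given the past depends only on $X_t$.

We scale rewards to $[-1,1]$. Another reward bound changes our results by factors depending on that bound alone, which we do not optimize. The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $j=\sqrt{-1}$ and $\bar\imath=\min\{i,H\}$.

**Definition 1.** For $1\le N\le\infty$ and $0\le\sigma\le1$, the MDP with its policy belongs to $\mathfrak M(N,\sigma)$ if it has at most $N$ states and $\mathbb E_x[\operatorname{Var}(R_0\mid X_1)]\ge\sigma^2$ for all $x$.

Every MDP belongs to $\mathfrak M(\infty,0)$. In (2) we read $1/0=\infty$.

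Let $S_k=\sum_{t<k}\gamma^tR_t$. Denote the laws of $S_k$ and $S_\infty$ under $\mathbb P_x$ by $\bar V^\circ_k(x)$ and $\bar V^\pi(x)$. A tilde denotes the transform $\int e^{j\omega y}\mu(\mathrm dy)$ of a measure or density. The Bellman operator and ACVI are
$$(\tilde T^\pi\tilde V)(\omega;x)=\mathbb E_x\big[e^{j\omega R_0}\tilde V(\gamma\omega;X_1)\big],\qquad \tilde V_0=1,\quad\tilde V_k=\tilde T^\pi\tilde V_{k-1}+\tilde\varepsilon_k.\tag{3}$$
When $R_0$ and $X_1$ are independent given $X_0$, this is the product-form operator of Farahmand [2019]. Without errors, (3) produces $\tilde V_k^\circ$. We assume that the errors are measurable and vanish at $\omega=0$, and we put
$$e_k=\|\tilde\varepsilon_k\|_{\infty,1}=\sup_x\sup_{\omega\ne0}\frac{|\tilde\varepsilon_k(\omega;x)|}{|\omega|},\qquad\tilde\Delta_k=\tilde V_k-\tilde V_k^\circ.$$

We call an iterate *proper* if each $\tilde V_k(\cdot;x)$ is the CF of a probability distribution $\bar V_k(x)$. The left side of (1) presupposes that the last iterate is proper.

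Let $\mathcal F_2$ be the set of $f\in\mathcal C^2(\mathbb R)$ with $|f|,|f'|,|f''|\le1$, and define
$$\mathcal W_{\mathcal C_2}(\mu,\nu)=\sup_{f\in\mathcal F_2}\Big|\int f\,\mathrm d(\mu-\nu)\Big|.$$
For families indexed by the state, we take the supremum over $x$. The same convention applies to the 1-Wasserstein distance $\mathcal W_1$. Since $|S_\infty-S_k|\le H\gamma^k$,
$$\mathcal W_{\mathcal C_2}(\bar V_k^\circ,\bar V^\pi)\le\mathcal W_1(\bar V_k^\circ,\bar V^\pi)\le H\gamma^k.\tag{4}$$
It remains to control $\tilde\Delta_k$.

## 3 Error propagation analysis

Throughout this section the MDP belongs to $\mathfrak M(N,\sigma)$. Let $\phi(\omega;x,y)=\mathbb E_x[e^{j\omega R_0}\mid X_1=y]$. Define the gain over $i$ iterations, and a quantity that bounds its square:
$$a_i(\omega;x)=\sup_{|g|\le1}\big|\mathbb E_x[e^{j\omega S_i}g(X_i)]\big|,\qquad q_i(\omega;x)=\mathbb E_x\prod_{t<i}|\phi(\gamma^t\omega;X_t,X_{t+1})|^2.$$
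The supremum is over measurable complex-valued $g$. By the Markov property, both quantities are nonincreasing in $i$, and
$$q_{t+n}(\omega;x)\le q_t(\omega;x)\sup_yq_n(\gamma^t\omega;y).\tag{5}$$

We start from the expansion in Lemma 3 of the extended version of Farahmand [2019]. That paper goes on to bound the reward CFs by one, whereas we keep them.

**Lemma 1.** *We have $a_i^2\le q_i\le1$ and*
$$|\tilde\Delta_k(\omega;x)|\le|\omega|\sum_{i<k}\gamma^ia_i(\omega;x)\,e_{k-i}.$$

*Proof.* Iterating $\tilde\Delta_k=\tilde T^\pi\tilde\Delta_{k-1}+\tilde\varepsilon_k$ from $\tilde\Delta_0=0$ gives
$$\tilde\Delta_k(\omega;x)=\sum_{i<k}\mathbb E_x\big[e^{j\omega S_i}\tilde\varepsilon_{k-i}(\gamma^i\omega;X_i)\big].$$
This yields the bound on $\tilde\Delta_k$. Given the state path, the rewards are independent, so $a_i\le\mathbb E_x\prod_{t<i}|\phi(\gamma^t\omega;X_t,X_{t+1})|$. Jensen's inequality gives $a_i^2\le q_i$. ∎

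### 3.1 Noise damps most frequencies

Let $R_t'$ be an independent copy of $R_t$ given the state path, and let $D_t=R_t-R_t'\in[-2,2]$. Then
$$1-|\phi(\omega;X_t,X_{t+1})|^2=\mathbb E[1-\cos(\omega D_t)\mid X_t,X_{t+1}].$$
We shall use twice that, for $|a-b|\le2$,
$$\tfrac13(a-b)^2\le1-\cos(a-b)\le2(1-\cos a)+2(1-\cos b).\tag{6}$$
The first inequality follows from Taylor's formula. The second follows from the triangle inequality for $e^{ja},1,e^{jb}$.

The next lemma is in the spirit of the concentration function bounds of Esseen [1968].

**Lemma 2.** *For $|\omega|\le1$ we have $q_i(\omega;x)\le e^{-\sigma^2\bar\imath\omega^2/36}$. For every interval $I$ of length one,*
$$\int_Iq_i(\omega;x)\,\mathrm d\omega\le C(1+\sigma^2\bar\imath)^{-1/2}.$$

*Proof.* Let $v_t=\operatorname{Var}(R_t\mid X_t,X_{t+1})\in[0,1]$ and $\Gamma=\sum_{t<i}\gamma^{2t}v_t$. We have $e^{-z}\le1-z/2$ on $[0,1]$, and $\sum_{t<i}\gamma^{2t}\ge\frac H2(1-e^{-2i/H})\ge\bar\imath/3$. Successive conditioning therefore gives
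$$\mathbb E_xe^{-\lambda\Gamma}\le e^{-\lambda\sigma^2\bar\imath/6}\qquad(0\le\lambda\le1).\tag{7}$$

Fix the state path and set $\Psi(\omega)=\sum_{t<i}(1-|\phi(\gamma^t\omega;X_t,X_{t+1})|^2)$. The product defining $q_i$ is at most $e^{-\Psi(\omega)}$. Let $\omega_*$ minimize $\Psi$ on the closure of $I$. For $\omega\in I$, (6) gives
$$4\Psi(\omega)\ge2\Psi(\omega)+2\Psi(\omega_*)\ge\tfrac23(\omega-\omega_*)^2\Gamma.$$
Hence $\int_Ie^{-\Psi}\le\int_{-1}^1e^{-\xi^2\Gamma/6}\mathrm d\xi$. Taking expectations and using (7) proves the integral bound. For $|\omega|\le1$, the same inequality with $\omega_*=0$ and (7) prove the pointwise bound. ∎

### 3.2 Discounting breaks resonance

Lemma 2 allows $q_i$ to stay near one on a narrow band of frequencies. With finitely many states this cannot go on for long, because no function of the state tracks time accurately. The following lemma is proved in Appendix A.

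**Lemma 3.** *There is an absolute constant $c_0\in(0,1)$ with the following property. For every time-homogeneous Markov chain with at most $N<\infty$ states, every initial state $x$, every $h:\mathcal X\to\mathbb R$, and every integer $n\ge N/c_0$,*
$$\mathbb P_x\Big(\sum_{t<n}(h(X_t)-t)^2\ge c_0\frac{n^3}N\Big)\ge c_0.$$

Put $\rho=\sigma^2H/N$, which is zero when $N=\infty$.

**Lemma 4.** *There are absolute constants $c_1\in(0,1)$ and $C_1$ such that $q_n(\omega;x)\le1-c_0/2$ for all $x$, whenever $1/4\le|\omega|\le c_1\rho$ and $n\ge6C_1H\rho^{-1/3}$.*

*Proof.* By symmetry take $\omega>0$. Set
$$C_1=24/c_0,\qquad c_1=(16C_1)^{-3},\qquad m=\lceil C_1H(\rho\omega^2)^{-1/3}\rceil.$$
Since $\omega\le\rho$, we have $H(\rho\omega^2)^{-1/3}\ge H/\rho\ge N$. Thus $N/c_0\le m\le2C_1H(\rho\omega^2)^{-1/3}$. It follows that $m\le n$, that $m\omega/H\le1/8$, and that $m\le H/2$. It suffices to bound $q_m$.

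For $0\le s,t<m$ we have $\gamma^s,\gamma^t\ge1/2$, and so
$$\frac{\omega|t-s|}{2H}\le|\gamma^t-\gamma^s|\,\omega\le1.$$
Let $\psi_t(y)=\mathbb E_y[1-\cos(\gamma^t\omega D_0)]$. Let $h(y)\in\{0,\dots,m-1\}$ minimize $t\mapsto\psi_t(y)$ on that set. By (6) and $\mathbb E_yD_0^2\ge2\sigma^2$,
$$\psi_t(y)\ge\frac{\sigma^2\omega^2}6(\gamma^t-\gamma^{h(y)})^2\ge\lambda(t-h(y))^2,\qquad\lambda=\frac{\sigma^2\omega^2}{24H^2}.$$
Our choice of $m$ ensures $\lambda c_0m^3/N\ge c_0C_1^3/24\ge1$. By Lemma 3, the event $\mathcal D=\{\sum_{t<m}\psi_t(X_t)\ge1\}$ has probability at least $c_0$.

Given the state path, mark each step $t$ independently with probability $1-|\phi(\gamma^t\omega;X_t,X_{t+1})|^2$. Let $\mathcal E_t$ be the event that no step before $t$ is marked, so that $\mathbb P_x(\mathcal E_m)=q_m$. Decomposing according to the first mark,
$$1-q_m=\sum_{t<m}\mathbb E_x[\mathbf 1_{\mathcal E_t}\psi_t(X_t)]\ge\mathbb P_x(\mathcal E_m\cap\mathcal D)\ge c_0-(1-q_m).$$
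Thus $1-q_m\ge c_0/2$. ∎

### 3.3 The weight of an old error

Let $w(\omega)=\omega^2/(1+\omega^4)$ and $\|F\|_w^2=\int|F|^2w\,\mathrm d\omega$. The weights that replace $\gamma^i$ in (1) are
$$\alpha_i\triangleq\gamma^i\,(1+\sigma^2\bar\imath)^{-1/4}\Big(1+\frac{\sigma^2\bar\imath^{\,3}}{NH^2}\Big)^{-1/2}.\tag{8}$$

**Theorem 5.** *For all $i$ and $x$ we have $\gamma^i\|a_i(\cdot;x)\|_w\le C\alpha_i$. Consequently,*
$$\big\|\tilde\Delta_k(\omega;x)/\omega\big\|_w\le C\sum_{i<k}\alpha_ie_{k-i}.$$
*Moreover, $\sqrt H\sum_{i\ge0}\alpha_i\le C\,\mathsf A(H,N,\sigma)$.*

*Proof.* Put $u=1+\sigma^2\bar\imath$ and $z=\rho(\bar\imath/H)^3$, and note that $z\le\min\{\rho,u\}$. By Lemma 1 and Minkowski's inequality, the first two claims follow from
$$\int q_i(\omega;x)w(\omega)\,\mathrm d\omega\le Cu^{-1/2}(1+z)^{-1}.\tag{9}$$

If $z\le2/c_1$, we obtain (9) by summing Lemma 2 over unit intervals. Otherwise $c_1\rho\ge2$ and $H\ge2$, and we split the integral into three ranges.

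- On $|\omega|\le1$, the pointwise bound of Lemma 2 and $w\le\omega^2$ give $Cu^{-3/2}\le Cu^{-1/2}/z$.
- On $|\omega|\ge c_1\rho$, the integral bound and $w\le\omega^{-2}$ give $Cu^{-1/2}/\rho\le Cu^{-1/2}/z$.
- On $1\le|\omega|\le c_1\rho$, we have $1/4\le\gamma^t|\omega|\le c_1\rho$ for all $t\le H$. Let $n=\lceil6C_1H\rho^{-1/3}\rceil$. At least $cz^{1/3}-3$ consecutive blocks of length $n$ fit between $\lceil\bar\imath/2\rceil$ and $\lfloor\bar\imath\rfloor$. By (5) and Lemma 4, $q_i\le Ce^{-cz^{1/3}}q_{\lceil\bar\imath/2\rceil}$. Lemma 2 bounds this part of the integral by $Ce^{-cz^{1/3}}u^{-1/2}$.

This proves (9). For the last claim, direct summation gives
$$\sum_i\alpha_i\le\sum_i\gamma^i(1+\sigma^2\bar\imath)^{-1/4}\le C\min\{H,\ H^{3/4}\sigma^{-1/2}\}.\tag{10}$$
The third term of (2) is smaller than the second only if $\rho>1$. In that case let $n_*=H\rho^{-1/3}\in[1,H]$. Splitting the sum at $n_*$ and $H$,
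$$\sum_i\alpha_i\le1+\sigma^{-1/2}\sum_{i\ge1}\gamma^i\,\bar\imath^{\,-1/4}\min\{1,(n_*/\bar\imath)^{3/2}\}\le C\sigma^{-1/2}n_*^{3/4}=C\frac{\sqrt H\,N^{1/4}}\sigma.\qquad∎$$

## 4 Error in the distribution of returns

We pass to distributions by the Cauchy–Schwarz and Plancherel argument of Arras et al. [2017] and Farahmand [2019]. We keep the $L_2$ norm of the error, and we need only one of the two distributions to have bounded support.

**Lemma 6.** *Let $\mu,\nu$ be probability distributions on $\mathbb R$, with $\nu$ supported in an interval $J$ of length $L$. Then*
$$\mathcal W_{\mathcal C_2}(\mu,\nu)\le C\sqrt{1+L}\,\big\|(\tilde\mu-\tilde\nu)/\omega\big\|_w.$$

*Proof.* Let $g\in\mathcal C^2$ have compact support and let $\Delta$ be a finite signed measure. Fourier inversion, the Cauchy–Schwarz inequality and Plancherel's identity give
$$\Big|\int g\,\mathrm d\Delta\Big|\le C\int|\tilde g||\tilde\Delta|\,\mathrm d\omega\le C\big(\|g\|_2+\|g''\|_2\big)\,\|\tilde\Delta/\omega\|_w.\tag{11}$$

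Choose a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $J$, vanishes at distance greater than one from $J$, and has $|\chi'|,|\chi''|\le C$. For $f\in\mathcal F_2$,
$$\Big|\int f(1-\chi)\,\mathrm d(\mu-\nu)\Big|\le\int(1-\chi)\,\mathrm d\mu=\int\chi\,\mathrm d(\nu-\mu).$$
Therefore
$$\Big|\int f\,\mathrm d(\mu-\nu)\Big|\le\Big|\int f\chi\,\mathrm d(\mu-\nu)\Big|+\Big|\int\chi\,\mathrm d(\mu-\nu)\Big|.\tag{12}$$
Apply (11) with $g=f\chi$ and $g=\chi$. ∎

We can now state the main result.

**Theorem 7.** *Consider ACVI on an MDP in $\mathfrak M(N,\sigma)$, and suppose that $\tilde V_{K+1}$ is proper. With the weights (8),*
$$\mathcal W_{\mathcal C_2}(\bar V_{K+1},\bar V^\pi)\le C\sqrt H\sum_{i=0}^K\alpha_i\|\tilde\varepsilon_{K+1-i}\|_{\infty,1}+H\gamma^{K+1}.$$
*In particular, if every $e_k\le\varepsilon$, then*
$$\mathcal W_{\mathcal C_2}(\bar V_{K+1},\bar V^\pi)\le C\min\Big\{H^{3/2},\ \frac{H^{5/4}}{\sqrt\sigma},\ \frac{HN^{1/4}}\sigma\Big\}\,\varepsilon+H\gamma^{K+1}.$$

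*Proof.* The law $\bar V_{K+1}^\circ(x)$ is supported in $[-H,H]$. Combine Lemma 6, Theorem 5 and (4). ∎

Since $\alpha_i\le\gamma^i$, this implies (1) term by term, up to the absolute constant. For fixed finite $N$ and $\sigma>0$, most of the weight lies on the last $O(H^{2/3})$ iterations. In (1) it is spread over the last $O(H)$.

The damping also helps in the ordinary Wasserstein distance. Rescaling the inequality of Slipantschuk et al. [2026] and combining it with Theorem 2 of Farahmand [2019] gives an error of order $H\varepsilon^{2/3}$. For fixed $\sigma>0$ and small $\varepsilon$, a smoothing argument of the same kind now gives $H^{5/6}\varepsilon^{2/3}$. We do not claim that this corollary is optimal.

**Corollary 8.** *In Theorem 7, suppose that every $e_k\le\varepsilon$, that each $\bar V_{K+1}(x)$ is supported in $[-H,H]$, and that $\eta=\min\{H^{3/2},H^{5/4}\sigma^{-1/2}\}\,\varepsilon\in(0,1]$. Then $\mathcal W_1(\bar V_{K+1},\bar V^\pi)\le C\eta^{2/3}+H\gamma^{K+1}$.*

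*Proof.* Let $F$ be the difference of the distribution functions of $\bar V_{K+1}(x)$ and $\bar V^\circ_{K+1}(x)$. It vanishes outside $[-H,H]$, and $|\tilde F|=|\tilde\Delta_{K+1}/\omega|$.

For $T\ge1$, let $p_T$ be the probability density proportional to $(\sin(Ty/4)/y)^4$. Its CF vanishes outside $[-T,T]$ and its first absolute moment is $C/T$. Hence $\|F-F*p_T\|_1\le C/T$. By Plancherel's identity, Lemmas 1 and 2, and (10),
$$\|F\|_1\le C/T+\sqrt{2H}\,\|F*p_T\|_2\le C/T+C\sqrt T\,\eta.$$
Take $T=\eta^{-2/3}$ and use (4). ∎

### 4.1 Every finite MDP has linear amplification

Many MDPs have $\sigma=0$, for instance those with a terminal state or with rewards determined by the state. The next result covers them. A recurrent class either produces noise over several steps or has returns confined to a bounded interval, and each alternative saves a factor $\sqrt H$.

**Theorem 9.** *Fix the transition and reward distributions of a finite MDP and a policy. There is a constant $B$, independent of $\gamma$, $K$ and $\varepsilon$, such that every run of ACVI with proper iterates and all $e_k\le\varepsilon$ satisfies*
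$$\mathcal W_{\mathcal C_2}(\bar V_{K+1},\bar V^\pi)\le BH\varepsilon+H\gamma^{K+1}.$$

*Proof.* Here $O(\cdot)$ hides constants that depend only on the fixed distributions. By Theorem 7 we may assume that $\gamma$ is close to one. By (4) it suffices to prove, for all $k$ and $x$, that
$$\mathcal W_{\mathcal C_2}(\bar V_k(x),\bar V_k^\circ(x))=O(H\varepsilon).\tag{13}$$
Let $\Sigma_m=R_0+\dots+R_{m-1}$ and $\upsilon_m(x)=\mathbb E_x[\operatorname{Var}(\Sigma_m\mid X_m)]$. We first treat a recurrent class $\mathcal Y$, and then the transient states.

*Case 1: $\upsilon_r(y)>0$ for some $r$ and some $y\in\mathcal Y$.* For $x\in\mathcal Y$, choose $l$ with $\mathbb P_x(X_l=y)>0$, and let $m\ge l+r$. Conditioning also on $X_l$ and $X_{l+r}$ cannot increase the expected conditional variance of $\Sigma_m$. It makes the three blocks of rewards independent. Thus $\upsilon_m(x)\ge\mathbb P_x(X_l=y)\upsilon_r(y)>0$, and one $m$ works for all $x\in\mathcal Y$.

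Consider the chain $(X_{mt})$ on $\mathcal Y$ with rewards $m^{-1}\sum_{s<m}\gamma^sR_{mt+s}$ and discount $\gamma^m$. Its horizon is at most $H$. By continuity in $\gamma$, it belongs to $\mathfrak M(|\mathcal Y|,\sigma')$ for a fixed $\sigma'>0$ and all $\gamma$ near one. Its gains $a_i'$ satisfy
$$a_{mi+s}(\omega;x)\le a_{mi}(\omega;x)=a_i'(m\omega;x)\qquad(0\le s<m).$$
Since $w(\omega/m)\le m^2w(\omega)$, Theorem 5 gives
$$\sum_i\gamma^i\|a_i(\cdot;x)\|_w\le m^{3/2}\sum_i\gamma^{mi}\|a_i'(\cdot;x)\|_w=O(\sqrt H).$$
Lemmas 1 and 6 now give (13) on $\mathcal Y$.

*Case 2: $\upsilon_m$ vanishes on $\mathcal Y$ for every $m$.* Fix $x\in\mathcal Y$. Then $\Sigma_m=s_m(X_m)$ almost surely under $\mathbb P_x$, for some functions $s_m$.

Choose $l$ such that any state of $\mathcal Y$ can reach any state of its own cyclic subclass in exactly $l$ steps. If $y$ and $y'$ are both possible at time $m$, then both can lead to $y$ at time $m+l$. So $s_m(y)$ and $s_m(y')$ are within $l$ of $s_{m+l}(y)$. Each $\Sigma_m$ therefore lies in a deterministic interval of length $2l$. The same is true of the convex combination
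$$S_k=\sum_{m=1}^{k-1}(\gamma^{m-1}-\gamma^m)\Sigma_m+\gamma^{k-1}\Sigma_k.$$
Lemma 6 with $L=2l$ and Lemma 1 with $a_i\le1$ give (13).

*Case 3: $x$ is transient.* Let $\tau$ be the first time the chain is in a recurrent state, so that $\mathbb E_x\tau=O(1)$. Stopping the expansion in Lemma 1 at $\tau$ gives
$$\tilde\Delta_k(\omega;x)=\sum_{i<k}\mathbb E_x\big[\mathbf 1_{i<\tau}e^{j\omega S_i}\tilde\varepsilon_{k-i}(\gamma^i\omega;X_i)\big]+\mathbb E_x\big[\mathbf 1_{\tau<k}e^{j\omega S_\tau}\tilde\Delta_{k-\tau}(\gamma^\tau\omega;X_\tau)\big].$$
Both terms are transforms of finite signed measures. By (12) with $J=[-H,H]$, it is enough to integrate these measures against $g\in C\mathcal F_2$ supported in $[-H-1,H+1]$.

The first term has modulus at most $\varepsilon|\omega|\mathbb E_x\tau$, so by (11) it contributes $O(\sqrt H\varepsilon)$. The second contributes an average of integrals of $y\mapsto g(S_\tau+\gamma^\tau y)$ against $\bar V_{k-\tau}(X_\tau)-\bar V^\circ_{k-\tau}(X_\tau)$. These test functions lie in $C\mathcal F_2$ and $X_\tau$ is recurrent. By Cases 1 and 2, the contribution is $O(H\varepsilon)$. ∎

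The exponent of $H$ in Theorem 9 cannot be lowered. Take one state with zero reward, and let $\bar V_k$ be the point mass at $m_k=\varepsilon H(1-\gamma^k)$. Then $e_k\le\varepsilon$, while the test function $\sin$ gives a distance of at least $m_k/2$ whenever $\varepsilon H\le1$.

## 5 A matching lower bound

We now show that each term of (2) is needed. The construction uses a pure-birth chain as a clock, with lattice rewards whose spacing grows to offset the discount. The errors are built from the signs of Shapiro [1951] and Rudin [1959]: for every power of two $M$ there are $s_0,\dots,s_{M-1}\in\{\pm1\}$ with
$$\Big|\sum_{m<M}s_me^{jm\xi}\Big|\le\sqrt{2M}\qquad\text{for all }\xi\in\mathbb R.\tag{14}$$
Slipantschuk et al. [2026] use these signs to compare the Fourier-based and Wasserstein distances between two fixed measures. Here the perturbation must also survive many Bellman updates.

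**Theorem 10.** *There are absolute constants $c,H_0>0$ with the following property. For $H\ge H_0$, $3\le N\le\infty$ and $0\le\sigma\le1/4$, there is a single-action MDP in $\mathfrak M(N,\sigma)$ such that, for every $\varepsilon>0$ and $K\ge6H$, some run of ACVI with all $e_k\le\varepsilon$ satisfies*
$$\mathcal W_{\mathcal C_2}(\bar V_{K+1},\bar V^\pi)\ge c\min\{1,\ \mathsf A(H,N,\sigma)\,\varepsilon\}-H\gamma^{K+1}.$$
*All iterates of this run are probability distributions on $[-H,H]$.*

*Proof.* We take $H_0$ as large as needed below. Set
$$n=\Big\lfloor\tfrac1{100}\min\{H,(NH^2/\sigma^2)^{1/3}\}\Big\rfloor,\quad\ell=\min\{N-2,n\},\quad\delta=\frac n{\sqrt\ell},\quad\beta=(1+\sigma^2n)^{-1/2}.$$
These choices ensure
$$\sigma^2\beta^2\le\frac1n,\qquad\frac{\sigma^2\delta^2}{H^2}\le\frac1n,\qquad n\sqrt{H\beta}\ge c\,\mathsf A.\tag{15}$$
The first inequality is immediate. The second holds because $\ell=n$ or $\ell\ge N/3$. For the third, if $\sigma^2H\le N$, then $n$ is of order $H$, and $n\sqrt{H\beta}$ has the order of the smaller of the first two terms of (2). Otherwise $\sigma^2n\ge c$, and it has the order of $\sqrt H\,n^{3/4}\sigma^{-1/2}$, which is that of the third term.

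*Step 1: the MDP.* The states are $0,\dots,\ell+1$, and $h(x)=2nx/\ell$. The reward and the next state are independent given the current state.

- From $x<\ell$, the chain moves to $x+1$ with probability $\ell/(2n)$ and otherwise stays. The reward is $\pm\gamma^{-h(x)}/2$ with probability $2\sigma^2$ each, and zero otherwise.
- From $\ell$, it moves to $\ell+1$ with probability $1/H$ and otherwise stays. The reward is uniform on $[0,1]$.
- The state $\ell+1$ is absorbing, with reward uniform on $[-1,0]$.

Since $\gamma^{2n}\ge0.98$, all rewards lie in $[-1,1]$. Their variances are at least $\sigma^2$.

*Step 2: the exact iterates are spread out.* We claim that for $x<\ell$ and $k\ge5H$, the law $\bar V_k^\circ(x)$ dominates $1/(8H)$ times Lebesgue measure on $[-H/16,H/16]$.

Let $\tau$ be the hitting time of $\ell$, and let $T$ be the number of steps spent there. Then $\mathbb E_x\tau\le H/50$ and $\mathbb P(T=m)=\gamma^{m-1}/H$ for $m\ge1$. For $t\ge\tau$, write $R_t=\pm\frac12+U_{t-\tau}$, where the $U_i$ are independent and uniform on $[-\frac12,\frac12]$. On the event $\tau+T\le k$,
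$$S_k=Z+\tfrac12H\gamma^k+\gamma^\tau\big(\tfrac H2-H\gamma^T+U_0\big),\qquad Z=S_\tau+\sum_{\tau<t<k}\gamma^tU_{t-\tau}.$$
The pair $(\tau,Z)$ is independent of $(T,U_0)$. Given the state path, the summands of $Z$ are independent and centered, so $\mathbb E_xZ^2\le H$. Hence, with probability at least $1/2$, both $\tau\le H/5$ and $|Z|\le H/32$.

Condition on such a pair and take $|y|\le H/16$. Then $y'=\gamma^{-\tau}(y-Z-\frac12H\gamma^k)$ satisfies $|y'|\le H/6$. The points $H/2-H\gamma^m$, $m\ge1$, increase from $1-H/2$ to $H/2$ with gaps less than one. One of them is therefore within $1/2$ of $y'$. For that point $\gamma^m\ge1/4$, so $m\le2H$, $\tau+m\le k$, and $\mathbb P(T=m)\ge1/(4H)$. The uniform variable $U_0$ thus supplies a conditional density of at least $1/(4H)$ at $y$. This proves the claim.

*Step 3: the perturbation.* Fix a nonzero smooth real function $\vartheta$ supported in $(0,1)$, and let $M$ be the power of two in $(\beta H/64,\beta H/32]$. Define
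$$\Phi(y)=\sum_{m<M}s_m\vartheta(\beta y-m),\qquad g(y)=\frac1H\frac{\mathrm d}{\mathrm dy}\big[\Phi(y)\cos(4\pi y)\big].$$
Then $g$ is supported in $[0,H/32]$, has integral zero, and satisfies $|g|\le C/H$. By (14) and $|\tilde\vartheta(\xi)|\le C/(1+\xi^2)$,
$$|\tilde g(\nu)|\le\frac{C|\nu|}{\sqrt{H\beta}\;\Xi(\nu)},\qquad\Xi(\nu)=1+\frac{(|\nu|-4\pi)^2}{\beta^2}.\tag{16}$$
As $\beta\le1$, the function $f(y)=-\Phi(y)\sin(4\pi y)$ belongs to $C\mathcal F_2$. Integration by parts gives
$$\int fg=\frac{2\pi}H\int\Phi^2=\frac{2\pi M\|\vartheta\|_2^2}{\beta H}\ge c.\tag{17}$$

*Step 4: the run.* Let $\zeta(z)=(1-z^2)_+^2$, whose derivative is 8-Lipschitz. For $t\ge0$, put
$$b_t(x)=(1-t/n)_+\,\zeta\big((h(x)-t)/\delta\big).$$
This vanishes if $t\ge n$ or $x\ge\ell$. For $0\le t\le K+1$ and $\eta>0$, define
$$\tilde V_{K+1-t}(\omega;x)=\tilde V^\circ_{K+1-t}(\omega;x)+\eta\,b_t(x)\,\tilde g(\gamma^{-t}\omega).$$
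When the added term is nonzero, $K+1-t\ge5H$. It is then the transform of $\eta b_t(x)\gamma^tg(\gamma^ty)$, which has integral zero, is supported in $[0,H/16]$, and is bounded by $C\eta/H$. By Step 2, all iterates are probability distributions on $[-H,H]$ provided that $\eta\le c$. Since $b_0(0)=1$, (17) gives
$$\mathcal W_{\mathcal C_2}(\bar V_{K+1},\bar V^\circ_{K+1})\ge c\eta.\tag{18}$$

*Step 5: the errors of the run.* Let $\tilde R(\cdot;x)$ be the CF of the reward and $\nu=\gamma^{-t}\omega$. By (3),
$$\tilde\varepsilon_{K+1-t}(\omega;x)=\eta\,\tilde g(\nu)\big[b_t(x)-\tilde R(\omega;x)\,\mathbb E_xb_{t+1}(X_1)\big].$$
This vanishes unless $t<n$ and $x<\ell$. In that case the bracket has modulus at most
$$|b_t(x)-\mathbb E_xb_{t+1}(X_1)|+b_t(x)\,|1-\tilde R(\omega;x)|.$$

The variable $h(X_1)-h(x)-1$ has mean zero and variance at most $2n/\ell$. By Taylor's formula, the first term is at most $1/n+4(2n/\ell)/\delta^2=9/n$.

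The second term vanishes unless $|h(x)-t|\le\delta$. Then, by the periodicity of the cosine and (15),
$$|1-\tilde R(\omega;x)|=4\sigma^2\Big(1-\cos\frac{\gamma^{t-h(x)}|\nu|-4\pi}2\Big)\le C\sigma^2\Big((|\nu|-4\pi)^2+\frac{\delta^2}{H^2}\Big)\le\frac{C\,\Xi(\nu)}n.$$

Together with (16) and $|\nu|\le2|\omega|$, this gives
$$e_k\le\frac{C\eta}{n\sqrt{H\beta}}\le\frac{C\eta}{\mathsf A}\qquad\text{for all }k.$$
Choose $\eta=c\min\{1,\mathsf A\varepsilon\}$ with $c$ small enough, and combine (18) with (4). ∎

Since $\mathcal W_{\mathcal C_2}\le2$, Theorems 7 and 10 determine the worst-case error over $\mathfrak M(N,\sigma)$ in this range of parameters. As $K\to\infty$, it is of order $\min\{1,\mathsf A\varepsilon\}$ for every $\varepsilon>0$. The hard MDP depends on $\gamma$, which Theorem 9 shows is necessary for superlinear amplification.

## 6 Conclusion

We determined how much ACVI amplifies its errors in the 2-smooth Wasserstein distance. The optimal horizon exponent is $3/2$ over all MDPs, $5/4$ when the conditional reward variance is bounded below, and $1$ when the number of states is also bounded. It is at most $1$ for every fixed finite MDP.

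Our errors were arbitrary and were measured uniformly over states. It remains open how the same damping interacts with errors measured under a sampling distribution, and what the optimal dependence on $(H,N,\sigma)$ is in $\mathcal W_1$.

## A Finite Markov chains are imprecise clocks

Aldous and Shepp [1987] showed that the absorption time of a continuous-time chain with $N$ transient states has coefficient of variation at least $N^{-1/2}$. We need a statement of this kind in probability, because a large variance may come from rare events. The proof uses the loop-erasure decomposition, which Norris et al. [2014] applied to hitting times of reversible chains.

**Lemma 11.** *Start a Markov chain with at most $N$ states from a fixed state. At each time $t\ge0$, stop it with probability $s(X_t)>0$, and let $\tau$ be the stopping time. If $d>0$ and $\mathbb P(m\le\tau\le m+d)\ge0.99$, then $m\le N+100d\sqrt N$.*

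*Proof.* Let $x_1=X_0$. Let $x_{k+1}$ be the state that follows the last visit of the stopped path to $x_k$, unless that visit is at time $\tau$. This produces distinct states $x_1,\dots,x_l$ with $l\le N$. Condition on a value of this sequence for which the hypothesis still holds.

The path decomposes uniquely. At each $x_k$ it makes a sequence of excursions from $x_k$ back to $x_k$ that avoid $x_1,\dots,x_{k-1}$. It then steps to $x_{k+1}$, or stops if $k=l$. Its probability is the product of the weights of these pieces.

Let $f_k(u)$ be the total weight of single excursions of length $u$ at $x_k$, and let $F_k(z)=\sum_uf_k(u)z^u$. Note that $F_k(1)<1$. Then $\tau=l-1+Y$ with $Y=\sum_kY_k$, where the $Y_k$ are independent and
$$\mathbb Ez^{Y_k}=\frac{1-F_k(1)}{1-F_k(z)}=\Big(1+\sum_{u\ge1}\Lambda_k(u)(1-z^u)\Big)^{-1},\qquad\Lambda_k=\frac{f_k}{1-F_k(1)}.$$

Put $z_k(\theta)=\sum_u\Lambda_k(u)(1-e^{j\theta u})$, which has nonnegative real part, and $\theta_0=1/(100d)$. For $0\le\theta\le\theta_0$,
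$$|\mathbb Ee^{j\theta\tau}|\ge1-\mathbb E|e^{j\theta(\tau-m)}-1|\ge0.97.$$
Hence $\prod_k|1+z_k(\theta)|^2\le1.07$, and so
$$\sum_k\big(2\operatorname{Re}z_k(\theta)+|z_k(\theta)|^2\big)\le0.07.$$
Averaging over $\theta\in[0,\theta_0]$ gives $\sum_{k,u}\Lambda_k(u)\big(1-\frac{\sin\theta_0u}{\theta_0u}\big)\le0.035$.

For $0<r\le1$ and $v>0$ we have
$$1-e^{-rv}\le r\sin v+4\Big(1-\frac{\sin v}v\Big).$$
Indeed, for $v\le2$ the left side is at most $rv=r\sin v+rv(1-\frac{\sin v}v)$. For $v>2$ the right side is at least one. Taking $r=N^{-1/2}$ and $v=\theta_0u$, we obtain
$$-\log\mathbb Ee^{-r\theta_0Y}\le\sum_{k,u}\Lambda_k(u)(1-e^{-r\theta_0u})\le r\sum_k|z_k(\theta_0)|+0.14\le\sqrt{0.07}+0.14<\tfrac12.$$

On the other hand, $Y\ge m-N$ with probability at least $0.99$. Thus $e^{-1/2}\le0.01+e^{-r\theta_0(m-N)}$, which forces $r\theta_0(m-N)\le1$. ∎

*Proof of Lemma 3.* Suppose that the event $\mathcal G=\{\sum_{t<n}(h(X_t)-t)^2<c_0n^3/N\}$ has probability greater than $1-c_0$. We derive a contradiction when $c_0$ is a small enough absolute constant.

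Let $\delta=\lfloor10^{-4}n/\sqrt N\rfloor$. Since $n\ge N/c_0$, we may assume $\delta\ge12$. Call a time $t<n$ *bad* if $|h(X_t)-t|>\delta$. On $\mathcal G$ there are at most $Cc_0n$ bad times.

The range $[n/2,n)$ contains at least $n/(12\delta)$ disjoint intervals $I=[m,m+3\delta)$ with $m$ an integer. Let $B_I$ count the bad times with $t\in I$ or $h(X_t)\in I$. Each bad time is counted for at most two intervals, so one interval has $\mathbb E_x[B_I\mathbf 1_{\mathcal G}]\le Cc_0\delta$. Fix that interval. By Markov's inequality, for small $c_0$,
$$\mathbb P_x(B_I\le\delta/12000)\ge0.999.$$

Stop the chain with probability $s(y)=12/\delta$ if $h(y)\in I$, and $s(y)=1/(1000n)$ otherwise. Condition on an unstopped path with $B_I\le\delta/12000$.

- Every time $t<m-\delta$ with $h(X_t)\in I$ is bad. So the probability of stopping before $m-\delta$ is at most $12B_I/\delta+0.001\le0.002$.
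- At least $\delta/2$ times in $[m+\delta,m+2\delta)$ are not bad, and each has $h(X_t)\in I$. So the probability of not having stopped by $m+2\delta$ is at most $e^{-6}<0.003$.

Thus $\mathbb P_x(m-\delta\le\tau\le m+2\delta)\ge0.99$. Lemma 11 gives
$$0.49n\le m-\delta\le N+300\delta\sqrt N\le(c_0+0.03)n,$$
which is false for small $c_0$. ∎
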